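# Learning Prefix Equal Matrix Grammars and Deterministic Multitape Automata with Partial Structural Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takada showed that equal matrix grammars of a fixed order can be learned in polynomial time when the examples reveal how all rows are synchronized. We let the examples mark the ends of the rows and reveal the synchronization only inside each of $g$ blocks of rows. We consider grammars satisfying a prefix condition, which covers both of Takada's classes as well as deterministic multitape automata.

For a grammar of size $p$ and counterexamples of length at most $m$, we give a query learner, with programs as conjectures, that needs only $O(pm(\log p+g\log m))$ counterexamples. It uses $(m+1)^{2g}\mathrm{poly}(p,m)$ membership queries and $(m+1)^{5g}\mathrm{poly}(p,m)$ time, where the polynomials do not depend on the order.

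We also show that, for a fixed order and $g\ge2$, no polynomial-time learner can manage with $O((p+m)^{g-1-\varepsilon})$ queries in all. This holds unconditionally if the conjectures are equal matrix grammars of a fixed order, and for arbitrary conjectures if pseudorandom functions exist in $\mathrm{NC}^1$.

## 1 Introduction

An equal matrix grammar of order $k$, as defined by Siromoney [15], writes $k$ rows in parallel and concatenates them. Takada [16, Theorems 5.3 and 6.3] reduced the learning of these grammars to that of regular sets in two situations: when the rows grow at known rates $t=(t_1,\dots,t_k)$, and when every step of a derivation leaves a marker in every row. In both, the learner knows which parts of the rows were written together. The same is true of the extension by Fernau [9].

Without this knowledge, Yokomori [17] learned deterministic two-tape automata in polynomial time from membership and equivalence queries. Melideo and Varricchio [11] treated nondeterministic two-tape automata with one unary tape, using multiplicity queries. A general method, used for grammars by Clark [8] and by Yoshinaka and Clark [18], takes all fragments of positive examples as candidates and removes wrong rules with negative examples. For $k$ rows there are about $m^k$ fragments, and this quantity enters the resulting bound on the number of counterexamples.

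In this paper, we ask what structural information actually saves. We divide the rows into $g$ blocks and display the synchronization only within blocks. Takada's setting is $g=1$. For $g=k$, only the ends of the rows are visible. For grammars satisfying a prefix condition we obtain two answers.

1. Structural information is not needed to keep the number of examples small. For every $g$, the number of counterexamples is bounded by one polynomial, whose degree depends on neither $g$ nor $k$ (Theorem 4.4).
2. It is needed to keep the total number of queries small. The best exponent lies between $g-1$ and $2g+O(1)$ (Theorems 4.4 and 6.3). The lower bound is unconditional for grammar conjectures of a fixed order and rests on pseudorandom functions otherwise.

Under the same conditions, withholding the rates $t$ forces an exponent linear in $k$ (Theorem 6.4). To our knowledge the bound on counterexamples and the lower bounds are new. Takada's reductions apply to any learning protocol, whereas we work with membership and equivalence queries.

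Our learner adds weights to the candidate method. Doubling weights comes from Littlestone's Winnow [10] and is also used in online covering [2]. Alman et al. [1] run Winnow on a growing set of candidates to learn DNF formulas. Here a positive example needs a whole path of candidates, so we double the weights on an approximately lightest set meeting all paths. The lower bounds combine Angluin's argument for concepts with a common core [4], the repetition of inputs used by Pitt and Warmuth [13], and the idea of making membership queries useless [5].

## 2 Preliminaries

We write $\lambda$ for the null string and $lg(w)$ for the length of $w$. Logarithms have base 2.

An *equal matrix grammar of order $k$* ($k$-EMG) has a start symbol $S$, disjoint sets of nonterminals $N_1,\dots,N_k$, and rules of three kinds:
$$[S\to u_1A_1\cdots u_kA_k],\qquad [A_1\to u_1B_1,\dots,A_k\to u_kB_k],\qquad [A_1\to u_1,\dots,A_k\to u_k].$$
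Here $A_i,B_i\in N_i$, and the $u_i$ are terminal strings. We call $S$, the tuples $(A_1,\dots,A_k)$, and an extra symbol $q_f$ the *states*. Each rule leads from a state to a state and has *output* $(u_1,\dots,u_k)$. Rules of the third kind are *terminal* and lead to $q_f$.

A *derivation* is a sequence of rules leading from $S$ to $q_f$. Its $i$th *row* is the concatenation of the $i$th components of its outputs. It generates the concatenation of its rows, and $L(G)$ is the set of generated strings. The *size* of $G$ is the sum over its rules of $k+\sum_i lg(u_i)$.

We use Angluin's protocol [3]. A *membership query* asks whether a string is in the target $L$. An *equivalence query* proposes a conjecture, and the teacher either accepts it or returns an arbitrary counterexample. Throughout, $p\ge2$ bounds the size of the target, and $m\ge2$ bounds the lengths of the counterexamples received so far. Resource bounds must hold at every moment of a run.

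A conjecture is a grammar or a program deciding membership. A program makes no queries, and it must obey the learner's time bound with $m$ increased, if necessary, to the length of its input. Our learners are deterministic. The lower bounds also cover randomized learners that succeed with probability at least $2/3$.

## 3 Representation Theorem

In this section, we define partial structural information and show that the resulting languages are governed by few residuals.

Let $\#$ and $\dashv$ be symbols outside the alphabet $\Sigma$. Let $\mathcal I=\{I_1,\dots,I_g\}$ be a partition of $\{1,\dots,k\}$ into *blocks*, known to the learner. A *column* of a one-row block is a symbol of $\Sigma\cup\{\dashv\}$. A *column* of a larger block $I$ is a tuple $(v_i\#)_{i\in I}$ or $(v_i{\dashv})_{i\in I}$ with all $v_i\in\Sigma^*$. Columns containing $\dashv$ are *closing*.

**Definition** A $k$-EMG is *$\mathcal I$-structured* if:

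1. on each block, the output of each rule is a concatenation of zero or more columns;
2. in each derivation, each block receives exactly one closing column, which is its last column.

We regard outputs as $g$-tuples of sequences of columns. Concatenation and the prefix relation are componentwise. A single column is identified with the tuple that is empty on all other blocks. Thus columns of different blocks commute, and a tuple usually has many factorizations into columns. We write $|w|$ for the number of columns in $w$.

A block is *closed* in a tuple if its component contains a closing column. A tuple is *complete* if each component has exactly one closing column, at its end. The markers allow a complete tuple to be read off from its string, so we identify the two. Other strings belong neither to a target nor to our conjectures. A complete tuple whose string has length at most $m$ satisfies $g\le k\le m$ and $|w|\le m$, and has at most $(m+1)^g$ prefixes.

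**Definition** Two tuples are *incompatible* if, on some block, neither component is a prefix of the other. An $\mathcal I$-structured grammar is a *prefix grammar* if distinct rules leaving the same state have incompatible outputs.

**Example** Let $h_1,h_2$ be homomorphisms. The language of all strings $x{\dashv}h_1(x){\dashv}h_2(x){\dashv}$ has a prefix grammar with three one-row blocks. Its only tuple of nonterminals has a loop with output $(a,h_1(a),h_2(a))$ for each $a\in\Sigma$, and a terminal rule with output $(\dashv,\dashv,\dashv)$. To display the synchronization of the first two rows alone, we use the outputs $(a\#,h_1(a)\#,h_2(a))$ instead.

For a set $X$ of tuples, let $u^{-1}X=\{v\mid uv\in X\}$. The sets $u^{-1}L$ are the *residuals* of $L$. A language can have infinitely many residuals, as the example shows, but only a few are needed.

**Lemma 3.1** *Let $G$ be a prefix grammar, and let $L_q$ be the set of outputs of rule sequences leading from $q$ to $q_f$. If a rule sequence with output $u$ leads from $S$ to $q$, then $u^{-1}L(G)=L_q$.*

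*Proof.* By induction, it suffices to show $x^{-1}L_q=L_{q'}$ for a rule $\pi$ from $q$ to $q'$ with output $x$. The inclusion $\supseteq$ is clear. If $xv\in L_q$, the first rule of a sequence producing $xv$ has an output that is a prefix of $xv$. Two prefixes of one tuple are not incompatible, so this rule is $\pi$. Hence $v\in L_{q'}$. □

**Definition** A *move* is a pair $(X,a)$ consisting of a residual of $L$ and a column. A set $C$ of moves *controls* $L$ if every $w\in L$ has a factorization into columns $w=a_1\cdots a_r$ such that $((a_1\cdots a_{j-1})^{-1}L,\ a_j)\in C$ for all $j$.

**Theorem 3.2** *The language of a prefix grammar of size $p$ is controlled by at most $p$ moves.*

*Proof.* For each rule occurring in a derivation, fix a factorization $b_1\cdots b_h$ of its output into columns. If the rule leaves $q$, take the moves $((b_1\cdots b_{j-1})^{-1}L_q,\ b_j)$ for $1\le j\le h$. There are at most $p$ such moves. Factor $w\in L(G)$ along a derivation and apply Lemma 3.1. □

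## 4 Learning Method Based on Weighted Candidates

Let $L$ be a set of complete tuples controlled by a set $C$ of at most $p$ moves. This is the only property of the target that we use.

The learner keeps the set $P$ consisting of $\lambda$ and all prefixes of positive counterexamples. It also keeps the set $\Gamma$ of columns occurring in them. Every complete element of $P$ is itself a positive counterexample and so belongs to $L$.

**Definition** A *candidate* is a triple $(u,a,v)\in P\times\Gamma\times P$ such that the block of $a$ is not closed in $u$, and $ua$ and $v$ have the same closed blocks. It is *correct* if $(ua)^{-1}L=v^{-1}L$.

Each candidate $e$ has a weight $\omega(e)\ge0$ and is *live* if $\omega(e)>0$. The weight of a set is the sum of the weights of its members. A *path* for a complete tuple $w$ is a sequence of live candidates
$$(u_0,a_1,u_1),\ (u_1,a_2,u_2),\ \dots,\ (u_{r-1},a_r,u_r)$$
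with $u_0=\lambda$ and $a_1\cdots a_r=w$. A *blocker* for $w$ is a set of live candidates meeting every path for $w$.

Paths are found by searching the graph whose vertices are pairs of an element of $P$ and a prefix of $w$. If $E$ is the set of candidates, this graph has at most $|E|(|w|+1)^g$ edges. We fix the order of search once and for all.

The first lemma uses the binary search of Rivest and Schapire [14].

**Lemma 4.1** *Given a path for $w\notin L$, an incorrect candidate on it can be found with $\lceil\log|w|\rceil$ membership queries.*

*Proof.* By induction, $u_j$ and $a_1\cdots a_j$ have the same closed blocks. Hence $z_j=u_ja_{j+1}\cdots a_r$ is complete. We have $z_0=w\notin L$ and $z_r=u_r\in L$. Binary search finds $j$ with $z_{j-1}\notin L$ and $z_j\in L$. Then $a_{j+1}\cdots a_r$ lies in $u_j^{-1}L$ but not in $(u_{j-1}a_j)^{-1}L$. □

Next we approximate the least weight of a blocker, by the method of Bar-Yehuda and Even [7].

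**Lemma 4.2** *With at most $|E|+1$ path searches and no queries, one can compute a number $F(w)$ and a blocker $B(w)$ such that every blocker for $w$ has weight at least $F(w)$, and $\omega(B(w))\le|w|F(w)$.*

*Proof.* Start with $d=\omega$ and $F=0$. While some path has $d(e)>0$ for all its candidates, let $\delta$ be the least of these values. Subtract $\delta$ from $d(e)$ once for each distinct candidate on that path, and add $\delta$ to $F$. Each round makes a value of $d$ zero, so there are at most $|E|$ rounds. At the end, the set $B(w)$ of live candidates with $d(e)=0$ is a blocker.

The difference $\omega(e)-d(e)$ is the sum of the $\delta$ over the rounds whose path contains $e$. A blocker meets the path of every round, so its weight is at least $F$. Each path has at most $|w|$ candidates, so
$$\omega(B(w))\le\sum_e(\omega(e)-d(e))\le|w|F.\qquad\square$$

The conjecture is the program for
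$$H=\{w\mid w\text{ is complete and }F(w)\ge1\}.$$
Thus a tuple is accepted only when a substantial weight of candidates would have to be wrong for it to lie outside $L$. The learner is shown in Figure 1.

```
Algorithm WCA
P := {λ};  Γ := ∅;
while the teacher returns a counterexample w to H do
  if w is not in H then                      (positive counterexample)
     double the weight of every candidate in B(w);
     add the prefixes of w to P and the columns of w to Γ;
     give each new candidate the weight 2^(-⌈log(|P|²|Γ|)⌉);
  else                                       (negative counterexample)
     while there is a path for w do
        find an incorrect candidate on it and set its weight to 0;
output H and halt;
```

Figure 1: The weighted candidate algorithm

**Lemma 4.3** *At any moment, the number $J$ of positive counterexamples is $O(p(\log p+g\log m))$, and the number of negative counterexamples is at most $(m+1)J$.*

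*Proof.* If $J=0$, then $H$ is empty and there is nothing to prove. Otherwise put $\Lambda=(m+1)^g$. We have $|P|\le J\Lambda$ and $|\Gamma|\le Jm$. Hence $|E|\le J^3m\Lambda^2$, and every initial weight is at least $1/(2J^3m\Lambda^2)$.

For a residual $X$ of some element of $P$, let $\rho(X)$ be the first element put into $P$ with that residual. In particular $\rho(L)=\lambda$. For a move $\mu=(X,a)\in C$, define
$$e_\mu=(\rho(X),\ a,\ \rho(a^{-1}X))$$
as soon as both representatives exist and $a\in\Gamma$.

We check that $e_\mu$ is a candidate. The tuples $\rho(X)a$ and $\rho(a^{-1}X)$ have the same residual, which is nonempty. So $\rho(X)a$ is a prefix of a complete tuple, and the block of $a$ is not closed in $\rho(X)$. Moreover, a block is closed in a prefix of a member of $L$ exactly when the members of its residual are empty on that block. The two tuples therefore have the same closed blocks. The candidate $e_\mu$ is correct, so its weight never decreases.

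Let $w$ be a positive counterexample, and let $\mu_1,\dots,\mu_r\in C$ be the moves of a controlled factorization of $w$. There are two cases.

*Case 1: some $e_{\mu_j}$ is not yet defined.* It becomes defined when the prefixes and columns of $w$ are added. This case occurs at most $p$ times.

*Case 2: all $e_{\mu_j}$ are defined.* They form a path for $w$, so one of them lies in $B(w)$ and is doubled. Since $F(w)<1$, its weight before the doubling is less than $m$. Each $e_\mu$ can therefore be doubled at most $\log(4J^3m^2\Lambda^2)$ times.

It follows that $J\le p\log(8J^3m^2\Lambda^2)$. Using $\log J\le\log(6p)+J/(6p)$, we obtain
$$J\le 2p\bigl(3+3\log(6p)+(2g+2)\log(m+1)\bigr).$$

Now consider the total weight, which is initially zero. A positive counterexample raises it by less than $m$ through doubling, and by at most 1 through new candidates. The candidates removed after a negative counterexample $w$ form a blocker for $w$, so their weight was at least $F(w)\ge1$. The total weight is never negative, which gives the second claim. □

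These lemmas yield the main upper bound. Here and below, $\mathrm{poly}$ denotes a polynomial independent of $k$ and $\mathcal I$, and a letter is handled at unit cost.

**Theorem 4.4** *For all $k$ and all partitions $\mathcal I$ with $g$ blocks, Algorithm WCA exactly learns the language of any $\mathcal I$-structured prefix $k$-EMG of size at most $p$, with programs as conjectures. It uses*

1. *$O(pm(\log p+g\log m))$ equivalence queries, of which $O(p(\log p+g\log m))$ return positive counterexamples;*
2. *$(m+1)^{2g}\mathrm{poly}(p,m)$ membership queries;*
3. *$(m+1)^{5g}\mathrm{poly}(p,m)$ time.*

*A variant conjectures only $k$-EMGs. It obeys the same time bound and asks $(m+1)^{2g}\mathrm{poly}(p,m)$ queries in all.*

*Proof.* The first item follows from Theorem 3.2 and Lemma 4.3. A candidate is removed at most once, at the cost of $\lceil\log m\rceil$ membership queries. Since $|E|\le J^3m\Lambda^2$ and $g\le m$, the second item follows.

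Processing a counterexample or evaluating $H$ takes $O(|E|)$ searches in a graph with at most $|E|\Lambda$ edges. Nonzero weights are powers of two between $1/(2J^3m\Lambda^2)$ and $2m$, so all numbers have polynomially many bits. This proves the third item.

For the variant, conjecture the set of tuples having a path, and omit the doubling. This set is generated by the following $k$-EMG. For each $u\in P$, take a tuple of fresh nonterminals. An initial rule with empty output leads to the tuple for $\lambda$. Each live candidate $(u,a,v)$ gives a rule from $u$ to $v$ with output $a$. Each complete $u$ has a terminal rule with empty output. The condition on closed blocks ensures that only complete tuples are generated.

A positive counterexample now has no path, so Case 1 always applies and $J\le p$. Every negative counterexample removes a candidate. The bounds follow as before. □

The variant follows the pattern of [8, 17, 18]. It is the weights that remove $g$ from the exponent in the number of counterexamples. By the usual simulation of equivalence queries with random examples [4], we also obtain PAC learning with membership queries. For distributions on strings of length at most $m$, the sample size is one polynomial in $p$, $m$, $1/\varepsilon$ and $\log(1/\delta)$ for all $k$ and $g$.

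## 5 Learning $t$-Even and Structured Equal Matrix Grammars

In this section, we check that both classes of [16] fall under the case $g=1$. Let $k\ge2$.

A grammar is *minimal* if each $N_i$ is a singleton, and a *control set* is a subset of its derivations. Takada represents a target by a minimal grammar $G^0$ and a regular control set. Suppose that a deterministic finite automaton for this set has $n$ *useful* transitions, that is, transitions on accepting runs. Let $\tau\ge1$ bound the total output length of the rules labelling them.

**Lemma 5.1** *Append $\#$ to every component of each nonterminal rule's output, and $\dashv$ to every component of each terminal rule's output. The derivations in the control set then generate the language of a prefix grammar with one block and size $O(n(k+\tau))$.*

*Proof.* Turn each useful transition into a rule with the marked output, which is a single column. Useful transitions carry initial rules exactly when they leave the initial state. They carry terminal rules exactly when they enter an accepting state, which has no useful outgoing transition. A rule of $G^0$ is determined by its kind and its output. Hence distinct transitions leaving one state yield distinct columns, and distinct columns of one block are incompatible. □

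A string of a *structured* grammar of [16], derived in $r$ steps, has rows $u_{i1}\#\cdots u_{ir}\#$. Replacing every $r$th occurrence of $\#$ by $\dashv$ gives the string of Lemma 5.1. The number $r$ is the number of markers divided by $k$.

For a *$t$-even* language, $G^0$ has an initial rule with empty output, and all its other outputs have lengths $(t_1,\dots,t_k)$ [16, Theorem 5.2]. Here $\tau=\sum t_i$. If $t$ is known, the length of a string determines where the markers go.

In both cases the translation is injective, is computable and invertible in polynomial time, and at most triples lengths. We answer queries outside its image negatively and translate conjectures back. Theorem 4.4 then gives the following.

**Theorem 5.2** *Structured $k$-EMGs, and $t$-even languages with $t$ known, are learnable from membership and equivalence queries in time $\mathrm{poly}(n,k,\tau,m)$.*

This special case can also be obtained from Angluin's learner [3] by introducing columns only when they are seen.

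## 6 Lower Bounds without Full Structural Information

We now show that the exponent must grow as structural information is withdrawn. We consider learners satisfying either of two conditions.

**(A)** For some fixed $K$, all conjectures are $K$-EMGs. They need not be structured or satisfy the prefix condition.

**(B)** The conjectures are arbitrary, and there is a family of functions $f_\kappa:\{0,1\}^\ell\to\{0,1\}$ in $\mathrm{NC}^1$ that randomized polynomial-time oracle algorithms distinguish from a random function with only negligible advantage.

Such a family exists under the decisional Diffie–Hellman assumption [12].

A *layered program* on $N$ bits has layers $0,\dots,N$ with at most five nodes each. It has a start node in layer 0 and accepting nodes in layer $N$. A node in layer $j-1$ and the bit $x_j$ determine a node in layer $j$.

By Barrington's theorem [6], functions in $\mathrm{NC}^1$ have branching programs of width five and polynomial length. We can execute one instruction on each copy of the input. Hence, under (B), there is an integer $c\ge1$ such that for every $D\ge\ell^c$ and every key $\kappa$, some layered program on $\ell D$ bits takes the value $f_\kappa(y)$ on $y^D$ for all $y$. Under (A), put $c=1$.

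**Definition** A *masking scheme* for a class of targets provides, for every large $\ell$, integers $D\ge\ell^c$, $p$, $m$, $Q$ and a set $V=\{w(y)\mid y\in\{0,1\}^\ell\}$ of strings of length $m$. For each layered program $\beta$ on $\ell D$ bits, it also provides a random language $L_\beta$. We require:

1. The integers are bounded by polynomials in $\ell$. They, the map $w$, its inverse, and membership in $V$ are computable in time polynomial in $\ell$.
2. The string $w(y)$ begins with $\gamma(y)^D$, where the $\gamma(y)$ are distinct and of equal length.
3. The language $L_\beta$ is always a target of size at most $p$. It contains $w(y)$ if and only if $\beta$ accepts $y^D$.
4. Each string outside $V$ belongs to $L_\beta$ with probability at most $1/Q$.

We first show that $V$ has no small grammar.

**Lemma 6.1** *Let $D\ge6K$. If the strings of length $m$ generated by a $K$-EMG of size $\sigma$ are exactly those of $V$, then $\sigma(1+(m+1)^{2K})\ge2^\ell$.*

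*Proof.* Call the positions of $\gamma(y)^D$ the *head*, and those of each of the $D$ copies a *slot*. Suppose a union of at most $K$ intervals covers at least a third of the head. Then one interval covers at least $D/(3K)\ge2$ slot lengths of the head, so it contains a slot. Any sequence of consecutive rules in a derivation produces a union of at most $K$ intervals.

Fix a derivation of each $w(y)$, and consider the first rule after which at least a third of the head has been produced. If this rule alone produces at least a third of the head, then $\gamma(y)$ is a factor of a component of its output. This is possible for at most $\sigma$ values of $y$.

Otherwise, split the derivation just after this rule. Each of the two parts produces at least a third of the head, and therefore an entire slot. Record the rule and the lengths of the $2K$ pieces produced by the two parts. There are at most $\sigma(m+1)^{2K}$ records.

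Suppose $y\ne y'$ have the same record. The first part for $y$, followed by the second part for $y'$, derives a string of length $m$. One of its slots spells $\gamma(y)$ and another spells $\gamma(y')$, so it is not in $V$. This is a contradiction, and the bound follows. □

**Lemma 6.2** *Assume (A) or (B), and let a masking scheme be given. No polynomial-time learner for the class can, for all large $\ell$, ask at most $Q/4$ queries on the targets $L_\beta$ as long as all counterexamples have length $m$.*

*Proof.* Suppose there is such a learner. We simulate it without reference to the random choice of $L_\beta$, treating all strings outside $V$ as nonmembers. We stop if it exceeds $Q/4$ queries or its time bound for $p$ and $m$. At most $Q/4$ strings outside $V$ occur in our answers. By the fourth requirement, with probability at least $3/4$ none of them lies in $L_\beta$. In that event all our answers are truthful and the bounds are not exceeded.

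Under (A), let $\beta$ accept every input. Answer a membership query positively exactly on $V$. If a conjecture omits a member of $V$, return that member. Otherwise, since the conjecture has size polynomial in $\ell$, Lemma 6.1 shows for large $\ell$ that it generates a string of length $m$ outside $V$. Return that string. Every conjecture is thus refuted. For some fixed value of $L_\beta$, the learner fails with probability at least $3/4$, a contradiction.

Under (B), we construct a distinguisher with an oracle $f$. It answers a membership query for $w(y)$ with $f(y)$. On a conjecture $H$, it draws $\ell$ independent uniform strings $y$. If $H$ disagrees with $f(y)$ on some $w(y)$, it returns that string as a counterexample. If there is no disagreement, it outputs 1. If the simulation ends in any other way, or an evaluation exceeds its time bound, it outputs 0. The distinguisher runs in polynomial time.

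Let $f$ be a random function. Except with negligible probability, the points drawn for each test are distinct and have not been queried before. The test is then passed with probability $2^{-\ell}$. So the output is 1 with negligible probability.

Let $f=f_\kappa$, and choose $\beta$ with $\beta(y^D)=f_\kappa(y)$. Compare the simulation with a teacher for $L_\beta$ who draws the same samples and returns the same counterexample whenever they contain one. With that teacher, the learner reaches a correct conjecture with probability at least $2/3$. With probability at least $3/4$, the two runs agree until the distinguisher stops. A correct conjecture always passes the test. So the output is 1 with probability at least $5/12$, contradicting (B). □

It remains to construct masking schemes. In the first, each additional block stores a secret linear checksum of the first block in its length.

**Theorem 6.3** *Fix $k$, a partition $\mathcal I$ with $g\ge2$ blocks, and $0<\varepsilon<1$. Under (A) or (B), no polynomial-time learner for $\mathcal I$-structured prefix $k$-EMGs over $\{0,1\}$ asks only $O((p+m)^{g-1-\varepsilon})$ queries.*

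*Proof.* Let $I_1$ contain the first row. On a block with several rows, we use $0$, $1$ and $\dashv$ to denote the columns $(0\#,\dots,0\#)$, $(1\#,\dots,1\#)$ and $(\dashv,\dots,\dashv)$.

Fix an integer $d\ge g/\varepsilon$. Put $D=\ell^c$, $N=\ell D$ and $R=N^d$. Choose $s_{ij}\in\{1,\dots,R\}$ independently and uniformly, for $2\le i\le g$ and $1\le j\le N-\ell$. For $x\in\{0,1\}^N$, define
$$h_i(x)=(N-\ell)R+\sum_{j=1}^{N-\ell}s_{ij}(x_j-x_{j+\ell}),$$
and let
$$L_\beta=\{(x{\dashv},\ 0^{h_2(x)}{\dashv},\ \dots,\ 0^{h_g(x)}{\dashv})\mid\beta\text{ accepts }x\}.$$

We describe a grammar for $L_\beta$ with one tuple of nonterminals for each node of $\beta$. An initial rule with empty output leads to the start node. For a node in layer $j-1$ and a bit $a$, a rule follows the corresponding edge of $\beta$. It writes $a$ on the first block. On block $i\ge2$, it writes

- $s_{ij}a$ zeros if $j\le N-\ell$, and
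- a further $R-s_{i,j-\ell}\,a$ zeros if $j>\ell$.

These numbers are nonnegative and sum over $j$ to $h_i(x)$. Each accepting node has a terminal rule closing all blocks. Two rules leaving the same node differ on the first block, so this is a prefix grammar. Its size is $O(NR)$.

If $x=y^D$, every $h_i(x)$ equals $(N-\ell)R$. The corresponding tuple, which we take as $w(y)$, is therefore independent of the $s_{ij}$. Its string has length $m=O(NR)$. The first three requirements hold.

A string outside $V$ can lie in $L_\beta$ only if its first block is $x{\dashv}$ with $x\in\{0,1\}^N$ and $x_j\ne x_{j+\ell}$ for some $j$. Fix such a $j$ and condition on all coefficients with other second indices. For each $i$, at most one value of $s_{ij}$ gives block $i$ the required length. Hence the fourth requirement holds with $Q=R^{g-1}$.

Finally,
$$(p+m)^{g-1-\varepsilon}=O\bigl(R^{(1+1/d)(g-1-\varepsilon)}\bigr)=o(Q),$$
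so Lemma 6.2 applies. □

Thus both learners of Theorem 4.4 have the best possible query exponent up to a factor of two and an additive constant. For the grammar variant this is unconditional, and for Algorithm WCA it holds under (B). We leave the exact coefficient of $g$ open.

We next withhold the other kind of structural information. The size of a $t$-even target is taken to be $n\tau$, in the notation of Section 5.

**Theorem 6.4** *Fix $k\ge5$ and $0<\varepsilon<1/2$, and put $b=\lfloor(k-2)/3\rfloor$. Under (A) or (B), no polynomial-time learner for the $t$-even languages of order $k$ over $\{0,1\}$, with $t$ unknown, asks only $O((p+m)^{b/2-\varepsilon})$ queries.*

*Proof.* Fix an integer $d\ge\max(c,b/\varepsilon)$. Let $D=R$ be the least prime at least $\ell^d$, and put $N=\ell R$. Let $h$ repeat each bit $R$ times, and let $\theta$ rotate a string of length $N$ to the left by $\ell$ positions. For uniform $s\in\{0,\dots,R-1\}^b$, define
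$$W_s(x)=x\ \prod_{i=1}^b\Bigl(0^{RN}\,h(\theta^{s_i}x)\,0^{(R+1)N}\Bigr)\ 0^{(k-3b-2)N},$$
and let $L_\beta=\{W_s(x)\mid\beta\text{ accepts }x\}$.

To divide this string into rows, write $x=x'x''$ with $lg(x')=s_i\ell$. The $i$th factor of the product equals
$$0^{(R-s_i)N}\ \bigl[0^{s_iN}h(x'')\bigr]\ \bigl[h(x')0^{(R-s_i)N}\bigr]\ 0^{(s_i+1)N}.$$
Take as rows the initial $x$, the $2b$ bracketed strings, the $b+1$ intervening and flanking strings of zeros within the product, and $k-3b-2$ final copies of $0^N$. There are $k$ rows. Their lengths have the form $Nt_1,\dots,Nt_k$, with positive integers $t_i$ depending only on $s$ and $R$.

Cut each row into $N$ equal pieces. The $j$th piece of a bracketed row is $x_j^R$ or $0^R$, the choice depending only on $j$ and $s$. So the $j$th pieces of all rows are determined by $j$ and $x_j$, and the piece in the first row is $x_j$ itself. Consequently $L_\beta$ is $t$-even, and $\beta$ yields a deterministic automaton with $O(N)$ transitions for its control set. Since $\tau=O(R)$, we can take $p,m=O(\ell R^2)$.

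If $x=y^R$, then $\theta x=x$, and $w(y)=W_s(x)$ is independent of $s$. For any other $x$, the $R$ rotations $\theta^jx$ are distinct, because $R$ is prime. In that case $W_s(x)$ determines both $x$ and $s$. We therefore have a masking scheme with $Q=R^b$. As $(\ell R^2)^{b/2-\varepsilon}=o(R^b)$, Lemma 6.2 applies. □

A positive example of length $m$ leaves at most $m^k$ possibilities for $t$. Running the learner of Theorem 5.2 for all of them in parallel costs a factor of $m^k$. So, under (B), the best exponent is $\Theta(k)$ when $t$ is withheld, whereas it is constant when $t$ is given.

## 7 Application to Learning Multitape Automata

A *deterministic $k$-tape automaton* has an initial state and an accepting state without outgoing transitions. Every other state is assigned one tape and has at most one transition for each symbol of $\Sigma\cup\{\dashv\}$ on that tape. We require every accepting run to read each tape exactly up to and including its end marker. Examples are tuples of strings, with no information on the movements of the heads.

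Each transition becomes a rule whose output is one symbol on one row. This gives a prefix grammar with $k$ one-row blocks. By the proof of Theorem 3.2, an automaton with $n$ transitions is controlled by at most $n$ moves.

Conversely, consider the languages in the proof of Theorem 6.3 for $g=k$. They are accepted by deterministic automata with $O(NR)$ transitions. Such an automaton reads one bit from the first tape and then counts off the prescribed zeros on each other tape in turn. Sections 4 and 6 therefore give the following theorem.

**Theorem 7.1** *Deterministic $k$-tape automata with at most $n\ge2$ transitions are exactly learnable without structural information, with programs as conjectures. The learner uses $O(nm(\log n+k\log m))$ equivalence queries, $(m+1)^{2k}\mathrm{poly}(n,m)$ membership queries, and $(m+1)^{5k}\mathrm{poly}(n,m)$ time.*

*For fixed $k\ge2$ and $0<\varepsilon<1$, under (A) or (B), no polynomial-time learner for these automata asks only $O((n+m)^{k-1-\varepsilon})$ queries.*

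## References

[1] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. Faster exact learning of k-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370, 2009.

[3] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[4] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[5] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

[6] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 38(1):150–164, 1989.

[7] R. Bar-Yehuda and S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2(2):198–203, 1981.

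[8] A. Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In *ICGI 2010*, pages 24–37. Springer, 2010.

[9] H. Fernau. Even linear simple matrix languages: formal language properties and grammatical inference. *Theoretical Computer Science*, 289(1), 2002.

[10] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[11] G. Melideo and S. Varricchio. Learning unary output two-tape automata from multiplicity and equivalence queries. In *ALT 1998*, pages 87–102. Springer, 1998.

[12] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51(2):231–262, 2004.

[13] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *Journal of Computer and System Sciences*, 41(3):430–467, 1990.

[14] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2):299–347, 1993.

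[15] R. Siromoney. On equal matrix languages. *Information and Control*, 14:135–151, 1969.

[16] Y. Takada. Learning equal matrix grammars and multitape automata with structural information. *RIMS Kôkyûroku*, 731, 1990.

[17] T. Yokomori. Learning two-tape automata from queries and counterexamples. *Mathematical Systems Theory*, 29(3):259–270, 1996. Preliminary version in *COLT 1993*, pages 228–235.

[18] R. Yoshinaka and A. Clark. Polynomial time learning of some multiple context-free languages with a minimally adequate teacher. In *Formal Grammar 2010/2011*, pages 192–207. Springer, 2012.
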